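\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sch}{Sch}
\DeclareMathOperator{\dist}{dist}

\title{Mean-Square Smoothness of Polyharmonic Isotropic Processes
on Metric Graphs: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric graphs are the natural index sets for Gaussian processes observed along
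networks. On every finite connected metric graph, Filosi, Porcu and Agostinelli
defined a polyharmonic distance $d_p$ of each integer order $p\ge1$. They proved
that $\psi(d_p^2)$ is strictly positive definite for every non-constant
completely monotonic $\psi$ on $[0,\infty)$. They also proved that, if $p\ge2$
and $\psi^{(p-1)}(0^+)$ is finite, the associated Gaussian process has $p-1$
continuous mean-square derivatives along the edges and satisfies the Kirchhoff
conditions of orders $0$ and $1$. We give a short, self-contained proof of this
theorem. Taylor's formula embeds the graph smoothly in a Hilbert space, a scaling
argument shows that $u\mapsto\psi(\norm{u}^2)$ is of class $C^{2p-2}$ on that
space, and the chain rule concludes. The same tools show that the condition on
$\psi$ is necessary and recover the variational and spectral formulae for $d_p$.
\end{abstract}

\section{Introduction}

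Data collected along roads or rivers call for stochastic processes indexed by a
metric graph, that is, by a finite family of segments glued at their endpoints.
Euclidean covariance models ignore how the segments are connected, and two
intrinsic alternatives have been developed. One solves a stochastic differential
equation on the graph. It gives the Whittle--Mat\'ern fields \citep{BSW24}, their
non-stationary versions \citep{BRS25} and their intrinsic versions \citep{BCSW26}.
These fields can be differentiable, but in general they are not isotropic. The
other composes a completely monotonic function with a variogram. \citet{AMR20}
did so with the resistance metric, and \citet{BS26} with the variograms of
first-order Whittle--Mat\'ern fields.

\citet{FPA26} obtained differentiable processes from the second approach. They
replaced the energy $\int_G(f')^2$, which underlies the resistance metric, with
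$\int_G(f^{(p)})^2$, and called the resulting distance $d_p$ polyharmonic. Their
main result is reproduced below as Theorem~\ref{thm:main}. It states that
$\psi(d_p^2)$ is a strictly positive definite covariance for every non-constant
completely monotonic $\psi$. It also states that, when $p\ge2$ and
$\psi^{(p-1)}(0^+)$ is finite, the corresponding process is $p-1$ times
mean-square differentiable on the edges and satisfies the Kirchhoff conditions up
to order one.

Their proof, the only one we know of, has two long parts. The first shows that an
auxiliary process $Z$ with variogram $d_p^2$ is smooth. To this end, $Z$ is built
from Hermite interpolation, a generalised Laplacian matrix and integrated Brownian
bridges, and its reproducing kernel Hilbert space (RKHS) is then identified. The
second part transfers smoothness from $Z$ to the isotropic process, using Fa\`a di
Bruno's formula and a feature map built on an isonormal process. A converse is
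obtained from a series expansion into positive definite kernels.

In this paper we replace each of these arguments with an elementary observation.
\begin{itemize}
\item \emph{The process $Z$ need not be built.} On a single edge, Taylor's formula
represents point evaluation by an explicit $C^{p-1}$ curve in a Hilbert space.
Imposing the vertex conditions amounts to applying one bounded linear map to this
curve. This gives an embedding $\Phi$ of the graph, of class $C^{p-1}$ on the
edges, with $d_p(x,y)=\norm{\Phi(x)-\Phi(y)}$.
\item \emph{No feature map is needed.} The function $\Psi(u)=\psi(\norm{u}^2)$ is a
mixture of dilations of $e^{-\norm{u}^2}$, whose derivatives are all bounded. Hence
$\Psi$ is of class $C^{2m}$ when $\psi^{(m)}(0^+)$ is finite, and the covariance
$\Psi(\Phi(x)-\Phi(y))$ can be differentiated directly.
\item \emph{The converse follows by inverting $\psi$.} After truncation of its
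mixing measure, a non-constant $\psi$ has a smooth inverse. The variogram is then a
smooth function of a smooth covariance.
\end{itemize}
Apart from calculus and basic facts on Hilbert spaces and Gaussian processes, the
proof of Theorem~\ref{thm:main} uses only Bernstein's representation of completely
monotonic functions. No result of \citet{FPA26} is assumed.

The definitions and the theorems on $d_p$ and on the transfer of smoothness are due
to \citet{FPA26}; our contribution is the proof. We keep several of their devices:
the cancellation of vertex terms in integration by parts, the bump functions, the
centred eigenfunctions and the truncation of the mixing measure. They also bound
the derivatives of their feature map by powers of the mixing variable, which is the
counterpart of our estimate \eqref{eq:scaling}. The other ingredients are classical.
Taylor coordinates on a Sobolev space are standard in spline theory
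\citep[Chapter~1]{Wahba90}, and our norm comparison is of the type introduced by
\citet{DL54}. \citet{BSW24} derive the vertex conditions of a field from those of
its RKHS, as we do. In Euclidean space, the link between moments of a spectral or
mixing measure and mean-square smoothness is well known
\citep{Stein99,Paciorek03}.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:distances} defines
the distances and states the main theorem. Section~\ref{sec:smooth} treats the
transfer of smoothness. Section~\ref{sec:examples} gives two examples and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:technical} proves two
standard lemmas, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Mathematical background}\label{sec:background}

\subsection{Metric graphs}

A \emph{metric graph} $G=(V,E)$ is a connected space obtained by gluing the
endpoints of a finite, non-empty family of intervals $[0,l_e]$, $e\in E$, with
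$0<l_e<\infty$. Loops and multiple edges are allowed. We write $E_v$ for the set of
edge ends at $v\in V$, so that a loop is counted twice, and $d_{SP}$ for the
shortest-path distance. The restriction of a map $f$ to the edge $e$ is $f_e$.
Derivatives are taken edge by edge, and $\int_G f:=\sum_e\int_0^{l_e}f_e$.
Throughout, $\N=\{0,1,\dots\}$ and $H$ denotes a real Hilbert space.

\subsection{Isotropic processes on metric graphs}

A function $\psi:[0,\infty)\to\R$ is \emph{completely monotonic} if it is
continuous, is smooth on $(0,\infty)$, and satisfies $(-1)^j\psi^{(j)}\ge0$ there
for all $j\in\N$. Bernstein's theorem \citep[Chapter~IV]{Widder41} states that these
are exactly the functions
\begin{equation}\label{eq:bernstein}
\psi(s)=\int_{[0,\infty)}e^{-st}\dd\mu(t),
\end{equation}
with $\mu$ a finite positive measure. Such a $\psi$ is non-constant if and only if
$\mu((0,\infty))>0$. By monotone convergence,
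\begin{equation}\label{eq:moments}
(-1)^m\psi^{(m)}(0^+)=\int t^m\dd\mu(t)\in[0,\infty],\qquad m\in\N .
\end{equation}
The next result goes back to \citet{Schoenberg38}. We include its short proof for
completeness.

\begin{theorem}\label{thm:schoenberg}
If $\psi$ is completely monotonic, the kernel $(u,u')\mapsto\psi(\norm{u-u'}^2)$ is
positive semidefinite on $H$. It is strictly positive definite if $\psi$ is
non-constant.
\end{theorem}

Hence, for any map $\Phi$ from a set into $H$, there is a centred Gaussian process
$Y=\Sch_\psi(\Phi)$ with covariance
\[
C_Y(x,y)=\psi\bigl(\norm{\Phi(x)-\Phi(y)}^2\bigr).
\]
In particular, $\Phi$ may be a centred square-integrable process, viewed as a map
into $L^2(\Omega)$. The argument of $\psi$ is then its variogram.

\subsection{Differentiability and Kirchhoff conditions}

For an edge end $e\in E_v$, the exiting derivative $\partial_e^jf(v)$ is
$f_e^{(j)}(0)$ if the end is $0$, and $(-1)^jf_e^{(j)}(l_e)$ if the end is $l_e$.

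\begin{definition}\label{def:Cmk}
A map $f:G\to H$ satisfies the \emph{Kirchhoff condition of order $j$} if, at every
vertex $v$,
\begin{itemize}
\item for even $j$, $\partial_e^jf(v)$ is the same for all $e\in E_v$;
\item for odd $j$, $\sum_{e\in E_v}\partial_e^jf(v)=0$.
\end{itemize}
For $0\le k\le m$, we write $f\in C_k^m(G)$ if each $f_e$ is $m$ times continuously
differentiable in norm on $[0,l_e]$ and $f$ satisfies the Kirchhoff conditions of
orders $0,\dots,k$.
\end{definition}

For a process we take $H=L^2(\Omega)$. Derivatives are then mean-square derivatives,
and the Kirchhoff conditions hold almost surely. These properties, and the norms of
the derivatives, depend only on the \emph{Gram kernel} $\ip{f(x)}{f(y)}$. Indeed,
two maps with the same Gram kernel differ by a linear isometry between the closed
spans of their values.

\section{Polyharmonic resistance distances}\label{sec:distances}

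\subsection{Definition and basic properties}

In this section $m\in\N$ and $p:=m+1$.

\begin{definition}\label{def:F}
Let $\F$ be the space of real functions $f\in C_m^m(G)$ such that each $f_e^{(m)}$
is absolutely continuous, $f^{(p)}\in L^2(G)$ and $\sum_{v\in V}f(v)=0$. We endow
it with the form
\[
\ip{f}{h}_\F:=\int_G f^{(p)}h^{(p)} .
\]
\end{definition}

The next proposition contains everything that we need to know about this space.

\begin{proposition}\label{prop:embedding}
$\F$ is a Hilbert space, and there is an injective map $\Phi:G\to\F$, of class
$C_m^m(G)$, such that
\begin{equation}\label{eq:reproducing}
f(x)=\ip{f}{\Phi(x)}_\F,\qquad f\in\F,\ x\in G .
\end{equation}
\end{proposition}

Thus $\F$ is an RKHS with kernel $\ip{\Phi(x)}{\Phi(y)}_\F$.

\begin{definition}
Let $Z$ be the centred Gaussian process with RKHS $\F$, and let $\gamma_p$ be its
variogram. The \emph{polyharmonic resistance distance of order $p$} is
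\begin{equation}\label{eq:dp}
d_p(x,y):=\sqrt{\gamma_p(x,y)}=\norm{\Phi(x)-\Phi(y)}_\F .
\end{equation}
\end{definition}

The following is Theorem~3.1 of \citet{FPA26}. The ``only if'' part of (iii) comes
from their Theorem~4.1.

\begin{theorem}\label{thm:main}
Let $G$ be a metric graph, let $p\ge1$ be an integer, and let $\psi$ be completely
monotonic and non-constant.
\begin{enumerate}
\item[(i)] $d_p$ is a distance on $G$.
\item[(ii)] $C_Y(x,y):=\psi(d_p^2(x,y))$ is strictly positive definite on
$G\times G$.
\item[(iii)] If $p\ge2$, the centred Gaussian process $Y$ with covariance $C_Y$
belongs to $C_1^{p-1}(G)$ if and only if $|\psi^{(p-1)}(0^+)|<\infty$.
\end{enumerate}
\end{theorem}

\subsection{Variational and spectral representations}

Theorem~\ref{thm:main} does not rely on the two descriptions of $d_p$ given here,
but both follow quickly from \eqref{eq:reproducing}. Let $Lf=-f''$ be the Laplacian
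with the Kirchhoff conditions of orders $0$ and $1$. There is an orthonormal basis
$(\phi_k)_{k\ge0}$ of $L^2(G)$ such that $L\phi_k=\lambda_k\phi_k$, where $\phi_0$
is constant and $\lambda_k>0$ for $k\ge1$ \citep[Chapter~3]{BK13}.

\begin{proposition}\label{prop:representations}
For all $x,y\in G$,
\[
\gamma_p(x,y)=\max\bigl\{(f(x)-f(y))^2: f\in\F,\ \norm{f}_\F=1\bigr\}
=\sum_{k\ge1}\frac{(\phi_k(x)-\phi_k(y))^2}{\lambda_k^p}.
\]
\end{proposition}

\section{Smooth isotropic covariance functions}\label{sec:smooth}

In this section $\Phi$ is an arbitrary map with values in $H$. Setting
$\Psi(u):=\psi(\norm{u}^2)$, we can write the covariance of $Y=\Sch_\psi(\Phi)$ as
\begin{equation}\label{eq:CY}
C_Y(x,y)=\Psi\bigl(\Phi(x)-\Phi(y)\bigr).
\end{equation}
To obtain $m$ derivatives of $Y$, we must differentiate $C_Y$ a total of $2m$
times, whereas $\psi$ may have only $m$ derivatives at the origin. The gap
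disappears if we differentiate $\Psi$ as a whole, without separating $\psi$ from
the squared norm.

\begin{lemma}\label{lem:radial}
Let $\psi$ be completely monotonic, let $m\in\N$, and assume that
$|\psi^{(m)}(0^+)|<\infty$. Then $\Psi$ is $2m$ times continuously Fr\'echet
differentiable on $H$. If $m\ge1$, then $D^2\Psi(0)[a,b]=2\psi'(0^+)\ip{a}{b}$.
\end{lemma}

We first apply the lemma on an interval. The result contains Theorem~4.1 of
\citet{FPA26}, in which $\Phi$ is an injective Gaussian process on $\R$.

\begin{theorem}\label{thm:interval}
Let $I\subseteq\R$ be a non-degenerate interval, $\Phi:I\to H$ and $m\in\N$. Let
$\psi$ be completely monotonic and $Y=\Sch_\psi(\Phi)$.
\begin{enumerate}
\item[(a)] If $\Phi\in C^m(I)$ and $|\psi^{(m)}(0^+)|<\infty$, then $Y\in C^m(I)$.
\item[(b)] If $Y\in C^m(I)$ and neither $\Phi$ nor $\psi$ is constant, then
$\Phi\in C^m(I)$ and $|\psi^{(m)}(0^+)|<\infty$.
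\end{enumerate}
\end{theorem}

At a vertex, the Hessian in Lemma~\ref{lem:radial} shows that the first derivatives
of $Y$ have the same Gram matrix as those of $\Phi$, up to a constant factor. They
therefore inherit every linear relation, including the Kirchhoff condition.

\begin{theorem}\label{thm:vertices}
Let $m\ge1$ and $\Phi\in C_1^m(G)$. Let $\psi$ be completely monotonic with
$|\psi^{(m)}(0^+)|<\infty$, and let $Y=\Sch_\psi(\Phi)$. Then $Y\in C_1^m(G)$ and,
for $v\in V$ and $e,e'\in E_v$,
\begin{equation}\label{eq:gram}
\E\bigl(\partial_eY(v)\,\partial_{e'}Y(v)\bigr)
=2|\psi'(0^+)|\,\ip{\partial_e\Phi(v)}{\partial_{e'}\Phi(v)} .
\end{equation}
\end{theorem}

A small closed ball of $G$ is itself a metric graph. The proof treats each vertex
separately, so it also applies when the hypotheses on $\Phi$ hold only near one
point. The case $m=\infty$ follows by applying the theorem for every finite $m$.

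\section{Examples}\label{sec:examples}

\begin{example}[Segment]
Let $G=[0,l]$ and $p=2$. The Kirchhoff conditions read $f'(0)=f'(l)=0$, so
$f\mapsto f''$ is an isometry of $\F$ onto the functions of $L^2(0,l)$ with zero
mean. For $x\le y$, Taylor's formula gives $f(y)-f(x)=\int_0^l\rho f''$, where
$\rho(s)=(y-s)_+-(x-s)_+$. Projecting $\rho$ onto the functions with zero mean, we
obtain
\[
\gamma_2(x,y)=\int_0^l\rho^2-\frac1l\Bigl(\int_0^l\rho\Bigr)^2
=(y-x)^2\Bigl(\frac{2x+y}{3}-\frac{(x+y)^2}{4l}\Bigr).
\]
The proof of Proposition~\ref{prop:embedding} is the general form of this
computation.
\end{example}

\begin{example}[Mat\'ern profile]
For $\nu>0$, the function $\psi(s)=s^{\nu/2}K_\nu(\sqrt s)$, extended by continuity
at $0$, has mixing measure proportional to $t^{-\nu-1}e^{-1/(4t)}\dd t$. Its $m$-th
moment is finite exactly when $\nu>m$. Hence, on any metric graph and for $p\ge2$,
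the process with covariance $\psi(d_p^2)$ belongs to $C_1^{p-1}(G)$ if and only if
$\nu>p-1$.
\end{example}

\section{Discussion and conclusions}\label{sec:conclusion}

The main theorem of \citet{FPA26} reduces to two independent facts. The embedding
$\Phi$ is smooth because it is a bounded linear image of the Taylor kernel. The
radial function $\Psi$ is smooth because each differentiation of a dilated Gaussian
costs only the square root of the mixing variable. The second fact does not involve
the graph, so Theorem~\ref{thm:vertices} applies to the variogram of any centred
process in $C_1^m(G)$.

We have not reproved the other results of \citet{FPA26}, such as the sample-path
regularity of $Z$ or the failure, in general, of higher-order Kirchhoff conditions
for $Y$. Their explicit construction of $Z$ is not needed for
Theorem~\ref{thm:main}, but it remains useful for computing $d_p$.

\appendix

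\section{Technical results}\label{app:technical}

\begin{lemma}\label{lem:parts}
Let $i,j\in\N$ with $i+j$ odd. Let $f,h:G\to\R$ satisfy the Kirchhoff conditions of
order $i$ and $j$ respectively, with $f_e^{(i)}$ and $h_e^{(j)}$ absolutely
continuous on every edge. Then
\[
\int_G f^{(i+1)}h^{(j)}=-\int_G f^{(i)}h^{(j+1)} .
\]
\end{lemma}

\begin{proof}
Integrate by parts on each edge. As $i+j$ is odd, the boundary terms add up to
$-\sum_{v}\sum_{e\in E_v}\partial_e^if(v)\,\partial_e^jh(v)$. At each vertex, the
factor of even order does not depend on $e$ and the factor of odd order sums to
zero.
\end{proof}

Let $I$ be a non-degenerate interval. A map on $I\times I$ is \emph{of class
$C^{m,m}$} if it is continuous, and all its iterated partial derivatives with at
most $m$ differentiations in each variable exist and are continuous. Derivatives at
endpoints are one-sided. By the chain rule, composing a $C^{m,m}$ map with a
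$C^{2m}$ function gives a $C^{m,m}$ map. The next lemma is the classical criterion
for mean-square differentiability \citep{Loeve78}; see \citet{EGR26} for a recent
account.

\begin{lemma}\label{lem:loeve}
A map $F:I\to H$ is of class $C^m$ if and only if its Gram kernel
$K(x,y)=\ip{F(x)}{F(y)}$ is of class $C^{m,m}$. In that case,
$\partial_x^i\partial_y^jK(x,y)=\ip{F^{(i)}(x)}{F^{(j)}(y)}$ for $i,j\le m$.
\end{lemma}

\begin{proof}
If $F\in C^m$, differentiate the inner product. We prove the converse by induction.
For $m=0$, use $\norm{F(x)-F(y)}^2=K(x,x)-2K(x,y)+K(y,y)$. For $m\ge1$, the
quotients $q_a:=(F(x+a)-F(x))/a$ satisfy
\[
\ip{q_a}{q_b}=\int_0^1\!\!\int_0^1(\partial_x\partial_yK)(x+sa,x+tb)\dd s\dd t
\longrightarrow(\partial_x\partial_yK)(x,x)
\]
as $a,b\to0$. Hence $\norm{q_a-q_b}^2\to0$ and $F'(x)$ exists. The Gram kernel of
$F'$ is $\partial_x\partial_yK$, which is of class $C^{m-1,m-1}$. Thus
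$F'\in C^{m-1}$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:schoenberg}]
Let $u_1,\dots,u_N\in H$ be distinct and let $c\in\R^N\setminus\{0\}$. Let $\xi$ be
a standard Gaussian vector in the finite-dimensional span $S$ of the $u_j$. By
\eqref{eq:bernstein},
\[
\sum_{j,k}c_jc_k\,\psi(\norm{u_j-u_k}^2)
=\int\E\Bigl|\sum_jc_je^{\mathrm{i}\sqrt{2t}\,\ip{\xi}{u_j}}\Bigr|^2\dd\mu(t)\ge0 .
\]
For $t>0$, the inner sum is a non-trivial linear combination of distinct characters
of $S$. It is therefore a continuous function of $\xi$ that is not identically zero.
Since $\xi$ has full support, the expectation is positive. So is the integral, if
$\mu((0,\infty))>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embedding}]
\emph{Step 1: unglued edges.} Let $W$ be the space of families $f=(f_e)_{e\in E}$
with $f_e\in C^m([0,l_e])$, $f_e^{(m)}$ absolutely continuous and
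$f_e^{(p)}\in L^2(0,l_e)$. No vertex conditions are imposed. Taylor's formula reads
\begin{equation}\label{eq:taylor}
f_e(x)=\sum_{j=0}^mf_e^{(j)}(0)\frac{x^j}{j!}+\ip{f_e^{(p)}}{r_m(x)}_{L^2(0,l_e)},
\qquad r_j(x)(s):=\frac{(x-s)^j}{j!}\mathbf 1_{\{s\le x\}} .
\end{equation}
So the coordinates $\bigl((f_e^{(j)}(0))_{e\in E,\,j\le m},\,f^{(p)}\bigr)$ identify
$W$ with the Hilbert space $\R^{p|E|}\oplus L^2(G)$, whose inner product we use on
$W$. Then \eqref{eq:taylor} becomes $f_e(x)=\ip{f}{\kappa_e(x)}_W$, where
$\kappa_e(x)$ has coordinates $(x^j/j!)_{j\le m}$ and $r_m(x)$ on $e$, and zero on
the other edges.

The curve $r_0$ is continuous in $L^2$, since
$\norm{r_0(x)-r_0(y)}^2=|x-y|$. Moreover, $r_j(x)=\int_0^xr_{j-1}(y)\dd y$ for
$j\ge1$. Hence $\kappa_e:[0,l_e]\to W$ is of class $C^m$. In particular, the
functionals $f\mapsto f_e^{(j)}(x)=\ip{f}{\kappa_e^{(j)}(x)}_W$ are bounded for
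$j\le m$. The subspace $\F\subset W$ is defined by linear equations in these
functionals, so it is closed.

\emph{Step 2: equivalence of norms.} The space $P:=\{f\in W:f^{(p)}=0\}$ is
finite-dimensional, and we claim that $P\cap\F=\{0\}$. Let $f\in P\cap\F$. If
$1\le j\le m$ and $f^{(j+1)}=0$, Lemma~\ref{lem:parts} gives
\[
\int_G(f^{(j)})^2=-\int_Gf^{(j-1)}f^{(j+1)}=0 .
\]
Descending from $f^{(p)}=0$, we reach $f'=0$. So $f$ is constant on the connected
graph $G$, and $\sum_vf(v)=0$ forces $f=0$.

It follows that $\dist_W(\cdot,\F)$ is a norm on $P$. All norms on $P$ are
equivalent, so there is $c>0$ with $\norm{a}_W\le c\dist_W(a,\F)$ for all $a\in P$.
Let $f\in\F$, and let $a\in P$ be its polynomial part in \eqref{eq:taylor}. Then
$\norm{a}_W\le c\norm{f-a}_W=c\norm{f}_\F$, and therefore
\[
\norm{f}_\F^2\le\norm{f}_W^2=\norm{a}_W^2+\norm{f}_\F^2\le(1+c^2)\norm{f}_\F^2 .
\]
Thus $(\F,\ip{\cdot}{\cdot}_\F)$ is a Hilbert space and the inclusion $J:\F\to W$ is
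bounded.

\emph{Step 3: gluing.} Set $\Phi_e:=J^*\kappa_e$. This curve is of class $C^m$, and
\[
\ip{f}{\Phi_e^{(j)}(x)}_\F=\ip{Jf}{\kappa_e^{(j)}(x)}_W=f_e^{(j)}(x),
\qquad f\in\F,\ j\le m .
\]
Every $f\in\F$ satisfies the Kirchhoff conditions of orders $0,\dots,m$. The
corresponding linear combinations of the vectors $\partial_e^j\Phi(v)$ are thus
orthogonal to all of $\F$, and so they vanish. Hence the $\Phi_e$ define a map
$\Phi\in C_m^m(G)$ that satisfies \eqref{eq:reproducing}.

\emph{Step 4: injectivity.} Let $x\ne y$. Choose $\varepsilon>0$ smaller than
$d_{SP}(x,y)$, than every $l_e/2$, and than the distance from $x$ to every vertex
other than $x$. Let $\chi$ be a smooth function equal to $1$ near $0$ and to $0$ on
$[\varepsilon,\infty)$. The function $h:=\chi(d_{SP}(x,\cdot))$ is smooth on each
edge and constant near each vertex, so it satisfies all the Kirchhoff conditions.
Subtracting its mean over $V$ gives $f\in\F$ with $f(x)-f(y)=1$. By
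\eqref{eq:reproducing}, $\Phi(x)\ne\Phi(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:embedding}, $\Phi$ is injective. So (i) follows from
\eqref{eq:dp}, and (ii) from Theorem~\ref{thm:schoenberg}. If $p\ge2$, then
$\Phi\in C_1^{p-1}(G)$ and $Y=\Sch_\psi(\Phi)$. The ``if'' part of (iii) is
Theorem~\ref{thm:vertices}, and the ``only if'' part is
Theorem~\ref{thm:interval}(b) on any edge. Both theorems are proved below,
independently of the present one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:representations}]
The first identity is the Cauchy--Schwarz inequality, with its equality case,
applied to $f(x)-f(y)=\ip{f}{\Phi(x)-\Phi(y)}_\F$.

Since $\phi_k''=-\lambda_k\phi_k$ on each edge, $\phi_k$ satisfies the Kirchhoff
conditions of all orders. For $k\ge1$, let $\bar\phi_k$ be its mean over $V$ and set
$b_k:=\lambda_k^{-p/2}(\phi_k-\bar\phi_k)\in\F$. Applying Lemma~\ref{lem:parts} $p$
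times gives
\[
\ip{f}{b_k}_\F=(-1)^p\lambda_k^{-p/2}\int_Gf\phi_k^{(2p)}
=\lambda_k^{p/2}\int_Gf\phi_k,\qquad f\in\F .
\]
As $\int_G\phi_k=0$, the $b_k$ are orthonormal. An $f\in\F$ orthogonal to all of
them is a multiple of $\phi_0$, hence zero. So $(b_k)_{k\ge1}$ is an orthonormal
basis of $\F$, and Parseval's identity gives
$\norm{\Phi(x)-\Phi(y)}_\F^2=\sum_{k\ge1}(b_k(x)-b_k(y))^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
Let $g(u):=e^{-\norm{u}^2}$. By induction, $D^kg(u)$ is $g(u)$ times a continuous
polynomial in $u$ with values in the bounded $k$-linear forms. Hence
$c_k:=\sup_u\norm{D^kg(u)}$ is finite. By \eqref{eq:bernstein},
\begin{equation}\label{eq:mixture}
\Psi(u)=\int g(\sqrt t\,u)\dd\mu(t).
\end{equation}
For $k\le2m$, the $k$-th derivative of the integrand with respect to $u$ satisfies
\begin{equation}\label{eq:scaling}
\norm{t^{k/2}D^kg(\sqrt t\,u)}\le c_kt^{k/2}\le c_k(1+t^m).
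\end{equation}
This bound is uniform in $u$, and it is $\mu$-integrable by \eqref{eq:moments}. By
the mean value inequality and dominated convergence, \eqref{eq:mixture} can be
differentiated $2m$ times under the integral sign, and the derivatives are
continuous. Finally, $D^2g(0)[a,b]=-2\ip{a}{b}$ and $\int t\dd\mu=-\psi'(0^+)$, which
gives the formula for $D^2\Psi(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
(a) The map $(x,y)\mapsto\Phi(x)-\Phi(y)$ is of class $C^{m,m}$, and $\Psi$ is of
class $C^{2m}$ by Lemma~\ref{lem:radial}. By \eqref{eq:CY}, $C_Y$ is of class
$C^{m,m}$. Lemma~\ref{lem:loeve} gives $Y\in C^m(I)$.

(b) Take $M$ large enough that $\mu((0,M])>0$, and set
$\psi_M(s):=\int_{[0,M]}e^{-st}\dd\mu(t)$. Both $\psi_M$ and $\psi-\psi_M$ are
completely monotonic. We may therefore realise $Y$ as the sum of independent
processes $Y_M=\Sch_{\psi_M}(\Phi)$ and $\Sch_{\psi-\psi_M}(\Phi)$. Then
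$Y_M(x)=\Pi\,Y(x)$, where $\Pi$ is the orthogonal projection of $L^2(\Omega)$ onto
the closed span of the values of $Y_M$. Consequently,
\begin{equation}\label{eq:projection}
Y_M\in C^m(I),\qquad\norm{Y_M^{(m)}(x)}\le\norm{Y^{(m)}(x)} .
\end{equation}
The last norm is determined by $C_Y$, so it does not depend on $M$.

The function $\psi_M$ is smooth on all of $\R$, with $\psi_M'<0$, so it has a smooth
inverse on the open interval $\psi_M(\R)$. By Lemma~\ref{lem:loeve}, $C_{Y_M}$ is of
class $C^{m,m}$, and hence so is
\[
\gamma(x,y):=\norm{\Phi(x)-\Phi(y)}^2=\psi_M^{-1}\bigl(C_{Y_M}(x,y)\bigr).
\]
For a fixed $z\in I$, the Gram kernel of $\Phi-\Phi(z)$ is
$\frac12\bigl(\gamma(x,z)+\gamma(z,y)-\gamma(x,y)\bigr)$. By Lemma~\ref{lem:loeve}
again, $\Phi\in C^m(I)$.

It remains to bound the $m$-th moment of $\mu$, and we may assume $m\ge1$. As $\Phi$
is non-constant, there is $x_0$ with $w:=\Phi'(x_0)\ne0$. With $g$ as in the previous
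proof, set
\[
Q(t):=\partial_x^m\partial_y^m\,
g\bigl(\sqrt t\,(\Phi(x)-\Phi(y))\bigr)\Big|_{x=y=x_0}.
\]
By the chain rule, $Q$ is a polynomial in $\sqrt t$ of degree at most $2m$. The term
of degree $2m$ arises only when every differentiation falls on $g$. Its coefficient
is
\[
(-1)^mD^{2m}g(0)[w,\dots,w]=\frac{(2m)!}{m!}\norm{w}^{2m}>0,
\]
as one reads from the power series of $s\mapsto g(sw)$. Hence
$Q(t)\ge\delta t^m-A$ for all $t\ge0$, with constants $\delta,A>0$. We differentiate
\eqref{eq:mixture} for $\psi_M$ under the integral sign, and use
Lemma~\ref{lem:loeve} and \eqref{eq:projection}:
\[
\delta\int_{[0,M]}t^m\dd\mu-A\psi(0)\le\int_{[0,M]}Q\dd\mu
=\norm{Y_M^{(m)}(x_0)}^2\le\norm{Y^{(m)}(x_0)}^2 .
\]
Letting $M\to\infty$ and using \eqref{eq:moments}, we obtain
$|\psi^{(m)}(0^+)|<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertices}]
By Theorem~\ref{thm:interval}(a), $Y$ is of class $C^m$ on each closed edge. The
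condition of order $0$ holds because $Y$ is indexed by $G$. Let $e,e'\in E_v$, and
parametrise both edge ends by arc length from $v$. Since
$\Phi_e(0)=\Phi_{e'}(0)$,
\[
\E\bigl(\partial_eY(v)\,\partial_{e'}Y(v)\bigr)
=\partial_x\partial_y\Psi\bigl(\Phi_e(x)-\Phi_{e'}(y)\bigr)\Big|_{x=y=0}
=-D^2\Psi(0)\bigl[\partial_e\Phi(v),\partial_{e'}\Phi(v)\bigr].
\]
By Lemma~\ref{lem:radial}, this is \eqref{eq:gram}. Summing over $e$ and $e'$ gives
\[
\E\Bigl(\sum_{e\in E_v}\partial_eY(v)\Bigr)^2
=2|\psi'(0^+)|\,\Bigl\lVert\sum_{e\in E_v}\partial_e\Phi(v)\Bigr\rVert^2=0 ,
\]
which is the Kirchhoff condition of order $1$.
\end{proof}

\end{document}
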